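# Delay-Optimal Server Assignment with Random Connectivities Is Provably Intractable, Even for One Server

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider parallel queues whose links to the servers turn on and off at random. For statistically identical queues, serving the longest connected queue minimizes delay with one server, and Maximum Weighted Matching does so with several. Finding the optimal policy for non-identical queues has been open since 1993. We prove that no efficiently computable optimal policy exists. With a single server and independent Bernoulli arrivals, connectivities and service completions, deciding which of two connected queues to serve is EXP-hard, even at arbitrarily light load. Every algorithm that computes a delay-optimal stationary policy therefore needs exponential time, with no complexity assumption. We then show that with several servers and perfect services, the minimum mean waiting time of $N$ queues is NP-hard to approximate within a factor $c\ln N$.

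## I. Introduction

A base station that serves several users over fading channels must choose, in every slot, among the users it can currently reach. The basic model of this choice is due to Tassiulas and Ephremides [2]. Queue $n$ is described by an arrival probability $\lambda_n$, a connectivity probability $p_n$ and a service success probability $q_n$. A simple policy maximizes throughput for all values of these parameters. This paper asks whether the same can be true for delay.

### A. Related Work and Our Contributions

Two special cases are well understood. If the queues are statistically identical, the Longest Connected Queue (LCQ) policy is delay-optimal [2]. If all queues are always connected, the $c\mu$ rule is delay-optimal [5]. The first result was extended to a bank of servers in [3] and to servers that may share a queue in [4]. Halabian, Lambadaris, Viniotis and Lung [1] extended it to individually connected servers and imperfect services, where the optimal policy is Maximum Weighted Matching (MWM). They point out that the case of non-identical queues is open already for one server.

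Without symmetry, the known results are partial. An index rule is optimal when the indices are sufficiently separated [6]. The delay of LCQ at a fixed load is bounded independently of the number of queues [7]. Optimality in heavy traffic is studied in [8], [9].

The closest negative result is that of Papadimitriou and Tsitsiklis [10], who proved EXP-completeness for the control of closed multiclass networks. Their reduction places the computation in the routing of jobs. Shah, Tse and Tsitsiklis [11] proved conditional hardness of low-delay scheduling under general interference constraints, where finding a maximum weight schedule is itself hard. Moseley, Pruhs, Uetz and Zhou [12] proved hardness for a finite set of nonpreemptive stochastic jobs on parallel machines. None of these mechanisms is present in the model of [2]. It has no routing and no interference graph, service is preemptive, and an instance is just a list of independent queues.

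Our contributions are as follows.

First, we prove that the optimal decision in the single-server model is EXP-hard (Theorem 1). Hence no index rule, weighted version of LCQ or other stationary policy computable in polynomial time is delay-optimal in general. This answers the question in [1] negatively, and it applies equally to every model that contains the single-server one.

Second, we show that in the multi-server model of [1], with perfect services but non-identical parameters, even a logarithmic approximation of the mean waiting time is NP-hard (Theorem 2).

The proof of Theorem 1 uses three known tools: the interactive proofs of Goldwasser, Kalai and Rothblum [13], the digit encoding for Subset Sum [15], and work conservation [16].

Section II describes the model. Section III constructs the hard systems, and Section IV proves the two theorems. Section V concludes. The lemmas are proved in the appendices.

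## II. Model Description

Time is slotted and buffers are infinite. Each slot has three stages.

1. Queue $n$ receives a packet with probability $\lambda_n$.
2. Queue $n$ is connected to server $k$ with probability $p_{n,k}$. The scheduler observes the queue lengths and connectivities, and matches servers to distinct connected nonempty queues.
3. A packet served in queue $n$ departs with probability $q_n$.

All these random events are independent. With one server we write $p_n$ for $p_{n,1}$. Parameters are rational, and all numbers are written in binary.

Let $S(t)$ be the queue length vector after the services of slot $t$, and let $|s|$ denote the sum of the entries of $s$. For a causal policy $\pi$ started from $S(0)=0$, define
$$J_T(\pi)=\frac1T\sum_{t<T}E|S(t)|,\qquad J(\pi)=\limsup_{T\to\infty}J_T(\pi),\qquad J^*=\inf_\pi J(\pi).$$
By Little's law, $J(\pi)/\sum_n\lambda_n$ is the mean delay, not counting the slot in which a packet departs.

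**Definition 1.** A policy is *delay-optimal* if $J(\pi)=J^*<\infty$. It is *stationary* if, like LCQ and MWM, it chooses its decision, possibly at random, from the current queue lengths and connectivities alone. A single-server policy is *non-idling* if it serves some queue whenever a nonempty queue is connected.

## III. Construction of the Hard Systems

Fix a language $\mathcal L$ in EXP, the class decidable in time $2^{\mathrm{poly}}$, and an input string $\omega$. We pass from $\mathcal L$ to a game, then to a race on a hypercube, and then to a single-server system. The system will depend on $\omega$ only through its length.

### A. Background on Interactive Proofs

The following statement is the public-coin, logarithmic-space proof system for P of [13], scaled up to EXP. Appendix A recalls the argument.

**Proposition 1.** *From the length of $\omega$ one can construct, in time polynomial in that length, circuits describing the following objects:*

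- *a set of configurations, which are $\kappa$-bit strings of even weight, each carrying a counter $\mathrm{rem}(c)\in\{0,\dots,R\}$;*
- *for $\mathrm{rem}(c)>0$ and bits $m,i$, a configuration $\mathrm{next}(c,m,i)$ with counter $\mathrm{rem}(c)-1$;*
- *a configuration $c_{\rm acc}$ with counter $0$.*

*Put $\mathrm{val}(c)=\mathbf 1\{c=c_{\rm acc}\}$ if $\mathrm{rem}(c)=0$, and otherwise*
$$\mathrm{val}(c)=\max_m\ \tfrac12\sum_{i=0,1}\mathrm{val}(\mathrm{next}(c,m,i)).$$
*From $\omega$ one can compute in polynomial time two configurations $c_{\rm yes}$ and $c_{\rm no}$ with counter $R$, differing only in a claim bit and a parity bit. The one that correctly answers whether $\omega\in\mathcal L$ has value $1$. The other has value at most $1/4$.*

### B. A Race on the Hypercube

Take three Boolean control variables and three $\kappa$-bit registers $X,Y_0,Y_1$.

**Definition 2.** An assignment to these variables is a *node* if it satisfies one row of the following table.

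| Control | Requirement | Current configuration |
|---|---|---|
| 000 | $X$ is a configuration | $X$ |
| 100 | $X$ is a configuration, $\mathrm{rem}(X)>0$, and for some $m$, $Y_i=\mathrm{next}(X,m,i)$ for both $i$ | $X$ |
| 110 | $Y_0$ is a configuration | $Y_0$ |
| 101 | $Y_1$ is a configuration | $Y_1$ |
| 010 | $X=Y_0$ is a configuration | $X$ |
| 001 | $X=Y_1$ is a configuration | $X$ |

The *start nodes* $v_{\rm yes},v_{\rm no}$ and the *goal* $z$ have control 000 and $Y_0=Y_1=0$. Their registers $X$ hold $c_{\rm yes},c_{\rm no}$ and $c_{\rm acc}$, respectively. The *correct* start node is the one whose configuration has value 1.

Each variable has two *literals*, one for each value. A *move* flips one variable and leads from a node to a node. The two literals that set the second and third control variables to 1 are *slow* and have speed 1. All others are *fast* and have speed $\Lambda=30(R+1)(\kappa+1)$. The speed $\nu(v,v')$ of a move is that of the literal it makes true.

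For a node $v$ with current configuration $c$, define
$$\phi(v)=\tfrac12\big(\mathrm{rem}(c)+1-\mathrm{val}(c)\big).$$
Thus $\phi(z)=0$. The correct start node has $\phi=R/2$, and the other has $\phi\ge R/2+3/8$.

**Lemma 1.**

*(a) For every node $v$, the sum of $\nu(v,v')(\phi(v)-\phi(v'))^+$ over all moves from $v$ is at most 1.*

*(b) There is a strategy leading from the correct start node to $z$ with $R$ steps that accept either slow literal and at most $\Lambda/10$ steps that each require one specified fast literal.*

### C. The Queueing System

Build a circuit of NAND gates whose output is 1 exactly on nodes. Include a gate, called the *toll*, that equals 1 exactly when the assignment differs from $z$.

Introduce a 0/1 unknown for each literal, and two 0/1 unknowns $\gamma,\gamma'$ for each gate. Impose these equations:

- the two literals of each variable sum to 1;
- a gate with inputs $y_1,y_2$ satisfies $y_1+y_2+2\gamma+\gamma'=3$;
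- the output gate equals 1.

The gate equation forces $\gamma=\mathrm{NAND}(y_1,y_2)$ and determines $\gamma'$. Both sides of every equation lie between 0 and 5. Multiplying the $j$th equation by $6^j$, adding and rescaling therefore gives one equivalent equation
$$\sum_{n=1}^N\theta_nx_n=\Theta,\qquad\text{where }\sum_{n=1}^N\theta_n=\tfrac14. \tag{1}$$
Here $\Theta\le 1/4$ and all $\theta_n$ are positive integer multiples of a rational number $\delta\ge2^{-\mathrm{poly}(|\omega|)}$. The 0/1 solutions of (1) correspond one-to-one to nodes. Write $[v]$ for the solution belonging to $v$.

Let $w=\delta^2/(12N\Lambda(R+1))$. Put $w_n=w$ for the unknown $\gamma$ of the toll gate, and $w_n=0$ otherwise. Let $1/\varepsilon$ be a large power of two, and set $L=\varepsilon^{-9}$.

The system has one server, one queue for each unknown, and a queue 0 called the *reservoir*.

| Queue | $\lambda_n$ | $1-p_n$ | $1/q_n$ |
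|---|---|---|---|
| reservoir | $L^{-2}$ | $e^{\Theta}/L$ | $2$ |
| literal of speed $\nu$ | $\nu\varepsilon^6$ | $e^{-\theta_n}$ | $2(1-\theta_n)$ |
| gate unknown | $\varepsilon^4$ | $e^{-\theta_n}$ | $2(1-\theta_n-w_n)$ |

The exponentials are rounded to rationals with relative error at most $\varepsilon^4$. We write a state as $s=(\ell,x)$, where the *level* $\ell$ is the length of the reservoir and $x\in\mathbb Z_+^N$.

*Convention.* The constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ do not depend on $\varepsilon$ or on the state. They lie between $2^{-\mathrm{poly}(|\omega|)}$ and $2^{\mathrm{poly}(|\omega|)}$. Every requirement that $\varepsilon$ be small is thus met by some $\varepsilon=2^{-\mathrm{poly}(|\omega|)}$, and the system can be written down in polynomial time.

## IV. Intractability of Delay-Optimal Server Assignment

### A. Outline of the Proof

When the reservoir holds about $L$ packets, an idle slot delays all of them. Idling is forced when no nonempty queue is connected. A packet left in queue $n$ lowers this risk by the factor $e^{-\theta_n}$. On the other hand, that packet needs less service than a reservoir packet, so postponing it costs $\theta_n+w_n$ per slot.

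The resulting trade-off is best at the solutions of (1). Among these, only $[z]$ avoids the toll. The scheduler therefore wants to reach $[z]$ quickly while passing only through nodes. It can make a literal true only when a packet arrives to that literal's queue, so the arrivals to the slow literals act as the coins of the game.

Lemmas 2 and 3 derive the trade-off. Lemma 4 bounds the influence of the distant future. Lemma 5 shows that the cost of a state reflects the time needed to finish the race.

### B. The Optimality Equation and the Residual Cost

Let $S'$ denote the state one slot after $s$. In the equations below, the outer expectation is over arrivals and connectivities, the minimum is over decisions, and the inner expectation is over the service outcome.

**Lemma 2.** *For the system of Section III, $J^*=O(\varepsilon^4)$, and there is a function $h$ with $0\le h(s)\le O(|s|^2)$ such that*
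$$J^*+h(s)=|s|+E\min E\,h(S'). \tag{2}$$
*All minimizing decisions are non-idling. A stationary policy is delay-optimal if and only if it takes a minimizing decision at every vector of queue lengths and connectivities.*

Let $\rho=\sum_{n=0}^N\lambda_n/q_n$ and $\alpha=1/(4(1-\rho-1/L))$. Define
$$V(s)=\sum_{n=0}^N\frac{s_n}{q_n},\qquad \Psi(s)=\alpha\Big(V(s)^2+\sum_{n=0}^N\frac{s_n}{q_n^2}\Big)+\Theta V(s).$$
With $e_n$ the $n$th unit vector, expansion gives
$$q_n\big(\Psi(s-e_n)-\Psi(s)\big)=-2\alpha V(s)-\Theta. \tag{3}$$
The right side does not depend on $n$. Hence the *residual cost*
$$r(s)=|s|-J^*+E\Psi(S')-\Psi(s)$$
is the same for all non-idling policies. The function $f=h-\Psi$ satisfies
$$f(s)=r(s)+E\min E f(S'), \tag{4}$$
where the minimum is over non-idling decisions and has the same minimizers as (2).

**Lemma 3.**

*(a) For every state, $\delta|x|/2-O(1+\ell/L)\le r(\ell,x)\le O(1+|x|+\ell/L)$.*

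*(b) Let $(1-\delta/10)L\le\ell\le L$. If $x=[v]$ for a node $v$, then $r(\ell,x)=w\mathbf 1\{v\ne z\}+O(\varepsilon^4)$. For every other $x$, $r(\ell,x)\ge\delta^2/6$.*

### C. Hardness of the Optimal Decision

Put $H=\varepsilon^{-8}$.

**Lemma 4.** *There is a number $F_0$ such that, for $L-2H\le\ell\le L$,*
$$f(\ell,x)\ge F_0-O(\varepsilon^{-7})\ \text{ for all }x,\qquad f(\ell,x)\le F_0+O(\varepsilon^{-7})\ \text{ for }|x|\le1/\varepsilon .$$

Say that $x$ *contains* a node if the queues of all true literals of that node are nonempty. Let $\phi(x)$ be the minimum of $\phi(v)$ over the nodes contained in $x$, or $(R+1)/2$ if there are none.

**Lemma 5.** *There is a number $F$ such that every $x\in\{0,1\}^N$ satisfies*
$$f(L,x)\ge F+w\varepsilon^{-6}\phi(x)-O(\varepsilon^{-5}).$$
*If $x$ also contains the correct start node, then*
$$f(L,x)\le F+w\varepsilon^{-6}\Big(\frac R2+\frac1{10}\Big)+O(\varepsilon^{-5}).$$

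**Theorem 1.** *For every $\mathcal L\in\mathrm{EXP}$ there is a polynomial-time algorithm that maps $\omega$ to a single-server system, a queue length vector and two queues $n_{\rm yes},n_{\rm no}$ with the following properties.*

*(i) The system depends only on $|\omega|$, satisfies $\sum_n\lambda_n/(p_nq_n)\le2^{-|\omega|}$, and has a delay-optimal stationary policy.*

*(ii) At the given queue lengths, when exactly $n_{\rm yes}$ and $n_{\rm no}$ are connected, every delay-optimal stationary policy serves $n_{\rm no}$ if $\omega\in\mathcal L$ and serves $n_{\rm yes}$ otherwise.*

*(iii) Serving the other queue exceeds the minimum in (2) by at least $2^{|\omega|}$.*

*Proof.* Use the system of Section III. Part (i) follows from Lemma 2 and the choice of a small $\varepsilon$.

Let $x^*$ have one packet in each literal queue that is true in $v_{\rm yes}$ or $v_{\rm no}$, and no other packets. The queue length vector is $(L,x^*)$. Let $n_{\rm yes}$ and $n_{\rm no}$ be the two literals of the claim bit of $X$. Since configurations have even weight, $x^*$ contains exactly the two start nodes.

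Of the two connected queues, call $n^+$ the one belonging to the correct start node and $n^-$ the other. Both $x^*$ and $x^*-e_{n^-}$ contain the correct start node and have $\phi=R/2$. The vector $x^*-e_{n^+}$ contains only the incorrect one. Lemma 5 gives
$$f(L,x^*-e_{n^-})-f(L,x^*)\le\tfrac1{10}w\varepsilon^{-6}+O(\varepsilon^{-5}),$$
$$f(L,x^*-e_{n^+})-f(L,x^*)\ge\big(\tfrac38-\tfrac1{10}\big)w\varepsilon^{-6}-O(\varepsilon^{-5}).$$

By (3), the value of serving queue $n$ in (2) is $q_n(f(L,x^*-e_n)-f(L,x^*))$ plus a term independent of $n$. Since $1/2\le q_n\le1$, serving $n^+$ is worse than serving $n^-$ by at least $\frac3{80}w\varepsilon^{-6}-O(\varepsilon^{-5})$. For small $\varepsilon$ this exceeds $2^{|\omega|}$. This proves (iii), and Lemma 2 then gives (ii). ∎

**Corollary 1.** *There is a constant $c>0$ such that no algorithm running in time $O(2^{B^c})$ on inputs of $B$ bits computes the decisions of a delay-optimal stationary policy from the parameters, queue lengths and connectivities of a single-server system. Unless $\mathrm{EXP}\subseteq\mathrm{P/poly}$, optimal stationary policies cannot in general be represented by circuits of polynomial size, however much time is spent designing them.*

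*Proof.* The time hierarchy theorem supplies a language in EXP that is not decidable in time $O(2^{|\omega|})$. Theorem 1 maps it to inputs with $B\le\mathrm{poly}(|\omega|)$, which gives the first claim. The second follows because the system depends only on $|\omega|$. ∎

### D. Extensions

**1) Perfect services and weighted delay.** Theorem 1 also holds when every $q_n=1$ and the cost is $\sum_nc_ns_n$ with weights $c_n\in[1,2]$. Take $c_0=1$ and $c_n=1+\theta_n+w_n$, and replace the 4 in the definition of $\alpha$ by 2. The cost is then $V+\sum_{n\ge1}(\theta_n+w_n)x_n$. Equations (6) and (7) in Appendix B are unchanged, and so is the rest of the proof.

**2) Several servers and approximate optimality.** Theorem 1 concerns exact optimality and uses exponentially fine parameters. With several servers, a hardness result holds without either feature.

**Lemma 6.** *Consider a Set Cover instance with $n$ sets, $m$ elements and optimum $\mathrm{OPT}$, and an integer $1\le k\le n$. Put $M=5nm^2$. One can construct in polynomial time a stabilizable system with $M(n+m)+1$ queues, perfect services, $p_{i,j}\in\{0,1\}$, and arrival probabilities that are multiples of $1/(2M^4)$, such that:*

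*(a) every policy has $J_T\ge M(\mathrm{OPT}-6k)/3$ for all $T\ge24M^4$;*

*(b) if $\mathrm{OPT}\le k$, some policy has $J_T\le2Mk$ for all $T$.*

**Theorem 2.** *There is a constant $c>0$ such that, for multi-server systems with $N$ queues and perfect services, it is NP-hard to approximate $J^*$ within a factor $c\ln N$. This holds even if the parameters are written in unary. Moreover, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no scheduler running in time polynomial in the input size and $T$ guarantees $J_T\le(c\ln N)\inf_\pi J_T(\pi)$, even with memory and randomization.*

*Proof.* For some $c_0>0$ it is NP-hard to distinguish $\mathrm{OPT}\le k$ from $\mathrm{OPT}>c_0k\ln(n+m)$ [18]. By Lemma 6, the optimal costs in these two cases differ by a factor of at least $(c_0\ln(n+m)-6)/6$. Since $N$ is polynomial in $n+m$, the first claim follows. For the second, take $T=24M^4$ and estimate the scheduler's $J_T$ by simulation. Polynomially many runs suffice because the backlog never exceeds $NT$. ∎

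## V. Conclusions

The optimality theorems for LCQ and MWM have no efficiently computable counterpart for general non-identical queues. A single server with independent ON/OFF links already faces decisions as hard as any exponential-time computation.

The hard state in Theorem 1 is very rare in steady state, so the theorem does not exclude good approximations for one server. Theorem 2 limits approximation of the waiting time for several servers. We leave open the approximability of the single-server problem, and its exact complexity when all service probabilities and all weights are equal.

## Appendix A. Proposition 1 and Proof of Lemma 1

### A. The Protocol Behind Proposition 1

Decide $\mathcal L$ by a one-tape machine whose tableau has $2^d$ rows of $2^d$ cyclically arranged cells, with $d=\mathrm{poly}(|\omega|)$. Encode symbols in a field $\mathbb F$ of characteristic two and size $2^{\mathrm{poly}(d)}$, with the blank as 0. Let $P_j$ be the multilinear extension of row $j$. The initial claim is that a designated cell of the last row shows acceptance, or that it shows rejection.

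Each cell is a fixed polynomial in three cells of the preceding row. Any value of $P_{j+1}$ is therefore a sum over $\{0,1\}^{3d}$ of a low-degree polynomial that can be evaluated efficiently from three values of $P_j$. The sum-check protocol [14] reduces a claimed value of $P_{j+1}$ to three claimed values of $P_j$. The prover then supplies the restriction of $P_j$ to a quadratic curve through these three points. The verifier checks consistency and keeps the claimed value at one random point of the curve.

With an honest prover, true claims stay true. A false claim becomes true without rejection with probability at most $\mathrm{poly}(d)/|\mathbb F|$ per row, hence at most $1/4$ in total. The verifier evaluates $P_0$ directly, since the first row has only polynomially many nonblank cells.

Let prover bits and coins alternate one at a time, padded to a fixed number $R$ of rounds. A configuration consists of the verifier's polynomial-size memory, including $\omega$, together with the counter and a parity bit. At the end the verifier erases everything except its verdict.

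### B. Proof of Lemma 1

(a) A move that flips a register bit preserves the current configuration, because configurations have even weight. By the table, so does a move that flips a control variable, unless it joins 100 to 110 or 101.

Such an exceptional move joins a configuration $c$ to $c_i=\mathrm{next}(c,m,i)$. From $c$ to $c_i$ the function $\phi$ falls by $(1+\mathrm{val}(c_i)-\mathrm{val}(c))/2\ge0$. Thus only the two slow moves out of control 100 can lower $\phi$. Their decrements sum to
$$1+\tfrac12\big(\mathrm{val}(c_0)+\mathrm{val}(c_1)\big)-\mathrm{val}(c)\le1.$$

(b) Suppose the control is 000, $\mathrm{val}(X)=1$ and $\mathrm{rem}(X)>0$. Choose $m$ for which both successors have value 1, and write them into $Y_0,Y_1$. Pass to control 100 and accept either slow literal. Copy the selected $Y_i$ into $X$, clear the first control variable, and return to 000.

A round uses at most $3\kappa+3$ fast moves. After $R$ rounds $X=c_{\rm acc}$, and at most $2\kappa$ further moves clear $Y_0,Y_1$. ∎

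## Appendix B. Proofs of Lemmas 2 and 3

### A. Proof of Lemma 2

Under any non-idling policy, $V$ has increments $O(1)$. Outside the empty state its drift is at most $\rho-\min_np_n=-\Omega(1)$. The emptying time $\tau_0$ from $s$ therefore satisfies
$$E\tau_0=O(|s|),\qquad E\tau_0^2=O(|s|^2),\qquad E\sum_{t<\tau_0}|S(t)|=O(|s|^2). \tag{5}$$

We use the standard vanishing discount argument [17]. Let $W_\beta$ be the optimal $\beta$-discounted cost. A system with one packet fewer can copy the decisions of a larger system, idling when necessary. Hence $W_\beta(s+e_n)\ge W_\beta(s)+1$. By (5), $W_\beta(s)-W_\beta(0)=O(|s|^2)$. The discounted optimality equation at 0 then gives $(1-\beta)W_\beta(0)=O(\varepsilon^4)$.

Along a sequence $\beta\uparrow1$, the last two quantities converge to limits $h(s)$ and $g$. All transitions have finite support, so (2) holds with $g$ in place of $J^*$. Abel's inequality gives $g\le J(\pi)$ for every $\pi$. A minimizing policy has $J\le g$ because $h\ge0$. Thus $g=J^*$, and minimizing policies are optimal. Since $h$ is strictly increasing, they are non-idling.

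Conversely, let $\pi$ be stationary and delay-optimal. Let $\Delta(s)\ge0$ be its expected excess over the minimum in (2). Since $J(\pi)<\infty$, the chain almost surely enters a positive recurrent class whose invariant law $\mu$ has finite mean.

Start the chain at a state $s^0$ of such a class. Then $\Pr(S(t)=s)\le\mu(s)/\mu(s^0)$ and $|S(t)|\le|s^0|+(N+1)t$. Dominated convergence gives $Eh(S(t))/t\to0$. Summing (2) along the chain shows that the mean cost of the class is $J^*+\sum_s\mu(s)\Delta(s)$.

Optimality forces $\Delta=0$ on each class that is reached. There $\pi$ is non-idling, so the class contains 0. Every state can be reached from 0 through slots in which nothing is connected, so the class is the whole space. Every combination of queue lengths and connectivities therefore has positive stationary probability, and $\pi$ minimizes at all of them. ∎

### B. Proof of Lemma 3

Let $\iota(s)$ be the probability that, after the arrivals, no nonempty queue is connected. The arrivals raise $\Psi$ by $2\alpha\rho V+O(\varepsilon^4)$ in expectation. By (3), service lowers it by $(2\alpha V+\Theta)(1-\iota)+O(\varepsilon^4)$. Also $|s|=V/2+\sum_{n\ge1}(\theta_n+w_n)x_n$. The choice of $\alpha$ gives
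$$r(s)=\sum_{n\ge1}(\theta_n+w_n)x_n-\Theta+2\alpha V\Big(\iota-\frac1L\Big)+\Theta\iota+O(\varepsilon^4). \tag{6}$$

Put $u=\sum_{n:x_n>0}\theta_n-\Theta$, so that $|u|\le1/4$. For $\ell\ge1$ we have $\iota=L^{-1}e^{-u}(1+O(\varepsilon^4))$ and $2\alpha V=\ell(1+O(\varepsilon^4))+O(|x|)$. Hence
$$r(s)=\sum_{n\ge1}\big(\theta_n(x_n-1)^++w_nx_n\big)+u+\frac\ell L(e^{-u}-1)+O\big(\varepsilon^4(1+|x|+\ell/L)\big). \tag{7}$$
Part (a) follows from (7) when $\ell\ge1$ and from (6) when $\ell=0$.

For (b), the case $x=[v]$ is immediate because $u=0$. If $u\ne0$, then $|u|\ge\delta$, and
$$u+\frac\ell L(e^{-u}-1)=(e^{-u}-1+u)+\Big(1-\frac\ell L\Big)(1-e^{-u})\ge\frac{u^2}3-\frac{2\delta|u|}{15}\ge\frac{\delta^2}5 .$$
If $u=0$ but $x$ is not of the form $[v]$, then some $x_n\ge2$, and the sum in (7) is at least $\delta$. In both cases the error term is absorbed, since $|x|\le N+\sum_n(x_n-1)^+$. ∎

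## Appendix C. Proofs of Lemmas 4 and 5

### A. Preliminary Bounds

For every non-idling policy and every stopping time $\tau\le\tau_0$, equation (4) gives
$$f(s)\le E\Big[\sum_{t<\tau}r(S(t))+f(S(\tau))\Big], \tag{8}$$
with equality for a minimizing policy. Optional stopping is justified by (5) and the quadratic growth of $f$.

We first show that, for $\ell\le L+1$,
$$f(\ell,x)\ge-O(L)\ \text{ for all }x,\qquad f(\ell,x)\le O(L)\ \text{ for }|x|\le2/\varepsilon. \tag{9}$$
Take $\tau=\tau_0$ in (8), and use $f(0)=0$ and Lemma 3(a). By (5), the terms $O(1+\ell/L)$ have expected sum $O(|s|+|s|^2/L)$. At most one packet departs per slot, so the terms $\delta|x|/2$ sum to $\Omega(|x|^2)$. This gives the lower bound. For the upper bound, give queues $1,\dots,N$ priority over the reservoir. Then $|x(t)|$ has drift $-\Omega(1)$ when positive, so its expected sum is $O(|x|^2+E\tau_0)=O(L)$.

We also use the following fact. With probability about $e^{-1/4}$, only the reservoir is connected. So under every non-idling policy, a nonempty reservoir has a departure with probability at least $1/3$ in each slot.

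All runs below are stopped if a packet arrives to the reservoir. Until then, the level falls by unit steps and each level lasts at most three slots on average. A reservoir arrival has probability $O(1/L)$ per run. By (9), it changes our estimates by $O(1)$.

### B. Holding Policies

A *holding policy* has a current target $y\in\mathbb Z_+^N$. It serves a connected queue $n\ge1$ whose length exceeds $y_n$, if there is one. Otherwise it serves the reservoir if possible, and failing that any connected nonempty queue.

**Lemma 7.** *Run a holding policy from $(\ell,x)$, where $\ell\le L$ and $|x|\le1/\varepsilon$, until the level equals $j\ge1$. Suppose the target has size $O(1)$ and changes $O(1)$ times.*

*(a) The expected sum of $1+|x(t)|$ over slots in which $x(t)$ differs from the target is $O(\varepsilon^{-6}+\varepsilon^3(\ell-j))$. The term $\varepsilon^{-6}$ can be replaced by $\varepsilon^{-4}$ if neither the start nor any change of target creates a shortage in a literal queue.*

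*(b) The probability that the target is unchanged during the last $\varepsilon^{-7}$ levels of the run, yet the final vector differs from it, is $O(\varepsilon^3)$, provided $\ell-j\ge\varepsilon^{-7}$.*

*(c) With probability $1-O(1/L)$, $|x(t)|\le|x|+1/(2\varepsilon)$ throughout.*

*Proof.* Consider first the surplus $\sum_n(x_n-y_n)^+$. It grows by $O(1)$ at a change of target, and otherwise only through arrivals, whose total rate is $O(\varepsilon^4)$. While it is positive, a surplus packet departs with probability $\Omega(1)$ per slot. A busy period of the surplus that starts at height $O(1)$ thus has exponential tails on the scale $O(1)$. The initial surplus is cleared in time $O(1/\varepsilon)$, with an exponential tail and expected area $O(\varepsilon^{-2})$. A union bound over busy periods gives (c).

Now consider missing packets. Apart from the start and changes of target, a wanted packet is lost only when the reservoir is disconnected, which has probability $O(1/L)$ per slot. A missing packet of queue $n$ is replaced after $O(1)$ arrivals to that queue. This time has an exponential tail, on the scale $O(\varepsilon^{-6})$ for a literal queue and $O(\varepsilon^{-4})$ for a gate queue.

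Each level therefore starts, in expectation, $O(\varepsilon^4)$ busy periods and $O(\varepsilon^9)$ shortages. Their expected contribution to the sum in (a) is $O(\varepsilon^4+\varepsilon^9\varepsilon^{-6})=O(\varepsilon^3)$. Adding the effects of the start and the changes of target proves (a).

For (b), a discrepancy that starts at level $j+i$ is present at the end only if it lasts at least $i-1$ slots. Summing over $i$ turns the tail probabilities into mean durations and again gives $O(\varepsilon^3)$. Discrepancies caused by the start or by a change of target last $\varepsilon^{-7}$ slots with probability $O(e^{-\Omega(1/\varepsilon)})$. ∎

We also stop a holding policy as soon as the bound in (c) fails. By (9), this changes our estimates by $O(1)$.

### C. Proof of Lemma 4

Let $D=\lfloor\delta L/20\rfloor$. For a constant $Z=O(1)$ chosen below, define
$$F_0=\min\{f(j,y):L-2D\le j\le L-D,\ |y|\le Z\}.$$
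By (9), $|F_0|=O(L)$, with a constant independent of $Z$.

*Lower bound.* Follow a minimizing policy from $(\ell,x)$. Stop when the level is at most $L-D$ and $|x(t)|\le Z$, or else when the level reaches $L-2D$. By Lemma 3(b), $r\ge-O(\varepsilon^4)$ throughout, so the negative costs have expected total $O(\varepsilon^{-5})$.

In the first case the final value of $f$ is at least $F_0$. In the second case at least $D$ slots have $|x(t)|>Z$. By Lemma 3(a) and (9), their cost plus the final value is at least $D(\delta Z/2-O(1))-O(L)$. Choose $Z$ so that this exceeds $F_0$. Equation (8) gives the lower bound.

*Upper bound.* Let $(j,y)$ attain $F_0$. Hold $[z]$ until level $j+\varepsilon^{-7}$, and then hold $y$ until level $j$.

Slots spent at $[z]$ cost $O(\varepsilon^4L)$ in total. Slots spent away from the target cost $O(\varepsilon^{-6})$ by Lemma 7(a). Slots spent at $y$ during the last stage cost $O(\varepsilon^{-7})$. The run ends at $(j,y)$ except with probability $O(\varepsilon^3)$, and by (9) the exception costs $O(\varepsilon^3L)=O(\varepsilon^{-6})$. Equation (8) gives the upper bound. ∎

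### D. Proof of Lemma 5

Define $F=\min\{f(j,[z]):L-2H\le j\le L-H\}$. By Lemma 4, $F=F_0+O(\varepsilon^{-7})$.

*Lower bound.* Removing packets cannot lower $\phi(x)$, so only literal arrivals can. Under any decision, the expected one-slot decrease of $\phi$ is at most:

- zero, if $x=[z]$;
- $\varepsilon^6+O(\varepsilon^{12})$, if $x=[v]$, by Lemma 1(a);
- $\varepsilon^6N\Lambda(R+1)/2$, for every $x$.

Let $\psi(x)=(1-C\varepsilon)w\varepsilon^{-6}\phi(x)$, where $C=O(1)$ is chosen below. Lemma 3(b) and the choice of $w$ give, at levels between $L-2H$ and $L$,
$$r(\ell,x)+E\psi(x')-\psi(x)\ge C\varepsilon w\,\mathbf 1\{x\ne[z]\}-O(\varepsilon^4). \tag{10}$$

Follow a minimizing policy from $(L,x)$. Let $\tau$ be the first time at which either the level is at most $L-H$ and $x(t)=[z]$, or the level is $L-2H$. Since $E\tau=O(H)$, equations (8) and (10) give
$$f(L,x)-\psi(x)\ge E\Big[f(S(\tau))-\psi(x(\tau))+C\varepsilon w\,\#\{t<\tau:x(t)\ne[z]\}\Big]-O(\varepsilon^{-4}).$$

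If $x(\tau)=[z]$, the bracket is at least $F$. Otherwise the count is at least $H$, and Lemma 4 bounds the bracket below by $F-O(\varepsilon^{-7})+Cw\varepsilon^{-7}$. Choose $C$ so that this is also at least $F$. Finally, $\psi(x)=w\varepsilon^{-6}\phi(x)-O(\varepsilon^{-5})$.

*Upper bound.* Let $j$ attain $F$. Use a holding policy with target $[v]$, where $v$ begins at the correct start node and follows the strategy of Lemma 1(b). The node advances as soon as a packet arrives to a literal that the strategy accepts, with ties broken arbitrarily. Stop at level $j$.

The expected number of slots before $v=z$ is at most
$$\frac R{2\varepsilon^6-\varepsilon^{12}}+\frac\Lambda{10}\cdot\frac1{\Lambda\varepsilon^6}=\varepsilon^{-6}\Big(\frac R2+\frac1{10}\Big)+O(1).$$
By Lemma 3(b), slots spent at the target cost at most $w$ times this amount, plus $O(\varepsilon^4H)$.

All literals of the start node are present initially, and each move uses a packet that has just arrived. The stronger form of Lemma 7(a) therefore applies. Slots away from the target cost $O(\varepsilon^{-4}+\varepsilon^3H)=O(\varepsilon^{-5})$.

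The race consists of $O(1)$ geometric waits of mean $O(\varepsilon^{-6})$, so it ends within $H/2$ slots except with probability $O(\varepsilon^3)$. By Lemma 7(b), the run ends at $(j,[z])$ except with probability $O(\varepsilon^3)$. When it ends elsewhere, Lemma 7(c) allows us to apply Lemma 4, and the final value is at most $F+O(\varepsilon^{-7})$. Equation (8) completes the proof. ∎

## Appendix D. Proof of Lemma 6

Take $M$ disjoint copies of the instance, and put
$$\eta=\frac1{2M^4},\qquad a=m^2\eta,\qquad\sigma=3Mk\eta,\qquad d=Mna-Mm\eta+\sigma .$$
Each set has a queue with arrival probability $a$. Each element has a queue with arrival probability $1-\eta$ and its own server. That server is always connected to the element's queue and to the queues of the sets containing the element. One further *drain* queue has arrival probability $1-d$. Its server is always connected to it and to all set queues. There are no other links. The number of servers exceeds the total arrival rate by exactly $\sigma$.

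(a) Let $U(s)$ count the elements whose server sees only empty queues in state $s$. The nonempty set queues, together with one set for each element they miss, cover all copies. Hence $|s|+U(s)\ge M\cdot\mathrm{OPT}$.

A server counted by $U(s)$ idles in the next slot with probability at least $\eta(1-na)\ge\eta/2$. By conservation of packets, the expected total number of idle server slots up to time $t$ is $\sigma t+E|S(t)|$. Therefore
$$\frac\eta2\sum_{i<t}\big(M\cdot\mathrm{OPT}-E|S(i)|\big)\le\sigma t+E|S(t)|.$$
Choose $t\in[T/2,T)$ with $E|S(t)|\le3J_T$. For $T\ge12/\eta$ we obtain
$$M\cdot\mathrm{OPT}\le2J_T+6Mk+\frac{12J_T}{\eta T}\le3J_T+6Mk .$$

(b) Fix a cover of size at most $k$ in each copy. Assign each element to a covering set, and let $m_i$ be the number assigned to set $i$. Call a packet in a set queue *surplus* unless it is the first packet of a set in the cover.

Every server serves its own queue when that queue is nonempty, so these queues are empty after each slot. If exactly one server finds its own queue empty, it acts as follows. An element server serves its assigned set, and the drain server serves a surplus packet, when these are available.

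Define
$$G(s)=|s|+\sum_{i\in\text{cover}}\frac{m_i}{m^2}\mathbf 1\{s_i=0\}.$$
If $G>Mk$, a surplus packet exists. Call an arrival to a set queue, or a missing arrival to any other queue, an *event*. The event probabilities sum to $\chi=2Mna+\sigma\le M^2\eta$, and the change of $G$ in a slot is at most the number of events in absolute value. Computing the drift as if events never coincided thus makes an error of at most $2\chi^2\le\eta$.

When $G>Mk$, the drift is consequently at most
$$-\sigma+\sum_{i:s_i=0}\Big(m_i\eta-a\frac{m_i}{m^2}\Big)+\sum_{i:s_i=1}\frac{m_i^2\eta}{m^2}+\eta\le-3Mk\eta+M\eta+\eta\le-Mk\eta,$$
where the sums run over the cover.

The increment of $G$ has second moment at most $\chi+\chi^2\le2M^2\eta$. Hence $((G-Mk)^+)^2$, which starts at zero, has drift at most $-2Mk\eta(G-Mk)^++2M^2\eta$. Summing over $T$ slots gives $J_T\le Mk+M/k\le2Mk$.

The same calculation with an arbitrary cover, and threshold $Mn$ in place of $Mk$, shows that the system is always stabilizable. ∎
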